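\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,epigraph}
\usepackage{natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newcommand{\FFF}{\mathcal{F}}
\newcommand{\E}{\mathbb{E}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Catching up without forgetting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\epigraph{Make haste slowly.}{Augustus, according to Suetonius}

\begin{abstract}
  Vovk showed that, for a finite null hypothesis made up of mutually singular
  probability measures, martingales that remember all the data
  can asymptotically match, to within a factor of $1-\epsilon$,
  martingales that forget some of it.
  This note gives a short proof based on one operation:
  cap the evidence at a slowly rising level and take the running maximum.
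  The proof uses neither L\'evy's theorem nor likelihood ratios,
  does not need singularity, and gives the inequality at every sample point.
  It also applies to pivotal and conformal test martingales
  under null hypotheses of any size.
  For general test martingales, an example shows that finiteness cannot be omitted.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

A gambler testing a composite null hypothesis may profit from discarding part of the data,
and conformal testing does exactly this.
\citet{Vovk:2023} asked whether the same evidence can be collected
by keeping all the data and betting against each element of the null separately.
He found that this is impossible step by step,
but his main positive result (Proposition~6.2 in the arXiv version,
whose numbering I follow) says that it is nearly possible in the limit.
The purpose of this note is to prove that result more simply.

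Section~\ref{sec:history} describes the existing proof and the earlier ideas that I use.
Definitions are collected in Sect.~\ref{sec:framework}.
The result and its new proof are in Sect.~\ref{sec:main}.
Section~\ref{sec:infinite}, which is not needed for that proof,
takes up Vovk's question about infinite null hypotheses,
and Sect.~\ref{sec:conclusion} lists two remaining questions.

\section{From Ville's theorem to running maxima}
\label{sec:history}

Vovk's proof starts from the almost sure limit of each given martingale
and takes its conditional expectations given the full data.
By L\'evy's theorem these recover the limit,
but only almost surely under the measure being tested.
A second construction is therefore required for the other measures in the null.
For each ordered pair of measures he adds a small multiple of their likelihood ratio
(modified when local absolute continuity fails),
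and he appeals to the theorem that such ratios diverge for singular measures.

The second construction could be replaced by the theorem of \citet{Ville:1939}
that some test martingale diverges on any given null set of data sequences.
This would already remove the singularity assumption,
as would the version of Ville's theorem for expectations;
see \citet[Sect.~8.5]{Shafer/Vovk:2001} and \citet[Sect.~9.1]{Shafer/Vovk:2019}.
However, it moves the work into Ville's theorem,
whose proof covers measurable sets by means of Carath\'eodory's construction.
I do not use that theorem, but I borrow from its proof
the choice of versions of conditional expectations that respect,
at every point, what is already known
\citep[see][Remark~3.2]{Ruf/etal:2023}.

The other idea that I borrow is the running maximum.
\citet{Shafer/etal:2011} and \citet{Dawid/etal:2011} turn the running maximum
of a test martingale into valid evidence by applying an increasing function $a\ge0$
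with $\int_1^\infty a(x)x^{-2}\,\mathrm{d}x\le1$.
\citet{Choe/Ramdas:2026}, in the work closest in method to this note,
use such \emph{adjusters} to carry evidence from a poorer filtration to a richer one.
The integral condition rules out the function $a(x)=(1-\epsilon)x$ that we would like to use.
Instead of an adjuster we will use a cap that depends on time,
chosen by the $\epsilon2^{-k}$ argument familiar from Egorov's theorem.

\section{Testing with and without forgetting}
\label{sec:framework}

The setting is that of \citet[Sect.~3]{Vovk:2023}.
The null hypothesis is a family $(P_\theta\mid\theta\in\Theta)$
of probability measures on a measurable space $(\Omega,\FFF)$,
with expectations $\E^\theta$.
The observations $Z_1,Z_2,\dots$ generate the \emph{natural filtration}
$\FFF_n:=\sigma(Z_1,\dots,Z_n)$, with $\FFF_0$ trivial.
They carry all the available information;
if the gambler uses random numbers, we count these as part of the observations.
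Forgetting means using a \emph{reduced filtration},
i.e., a filtration $(\FFF'_n)$ with $\FFF'_n\subseteq\FFF_n$ for all $n$.
(Other filtrations are dealt with in Remark~\ref{rem:other}.)

A \emph{test martingale} is a nonnegative martingale starting from 1.
It is \emph{natural} if its filtration is $(\FFF_n)$.
In a \emph{family of test martingales} $(S^\theta)$,
each $S^\theta$ is a test martingale under its own $P_\theta$,
and the evidence against the null at time $n$ is $\inf_\theta S^\theta_n$.
We write $u\wedge v:=\min(u,v)$ and $u^+:=\max(u,0)$.

We need one textbook fact, which is also the first step of Vovk's proof.
A nonnegative martingale, in any filtration, converges almost surely
(Doob's theorem; \citealp[Corollary~7.4.3]{Shiryaev:2019}),
and so Fatou's lemma gives
\begin{equation}\label{eq:Doob}
  \E^\theta\Bigl(\limsup_{n\to\infty}S^\theta_n\Bigr)\le1.
\end{equation}

\begin{remark}
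  Here is why we cannot ask for domination at every step.
  If one test martingale dominates another under the same measure,
  they coincide almost surely, since both have mean 1
  (this is the usual admissibility argument; cf.\ \citealp{Ramdas/etal:2020}).
  A test martingale in a reduced filtration that is dominated by a natural one
  is therefore itself a natural martingale.
  In the example of \citet[Sect.~5]{Vovk:2023},
  the observations are IID Gaussian, $S_1=1$,
  and $S_2$ is a constant multiple of the indicator of $\{|Z_2-Z_1|\le1\}$.
  This is not a natural martingale,
  because $\E(S_2\mid Z_1=z)\to0$ as $z\to\infty$.
\end{remark}

\section{A slowly rising cap is enough}
\label{sec:main}

\begin{proposition}\label{prop:main}
  Let $\Theta$ be finite and $\epsilon\in(0,1)$.
  For every family $(S^\theta)$ of test martingales in a reduced filtration
  there is a family $(\tilde S^\theta)$ of natural test martingales satisfying
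  \begin{equation}\label{eq:main}
    \liminf_{n\to\infty}\inf_\theta\tilde S^\theta_n
    \ge
    (1-\epsilon)\limsup_{n\to\infty}\inf_\theta S^\theta_n
  \end{equation}
  at every point of $\Omega$.
\end{proposition}

This contains Vovk's Proposition~6.2,
which assumes in addition that the $P_\theta$ are mutually singular
and asserts \eqref{eq:main} almost surely under each of them.
(For $\epsilon\ge1$ one can take $\tilde S^\theta\equiv1$.)

The idea is to lock in the evidence as it arrives.
Locking in every peak would be too expensive.
But if we wait long enough before accepting evidence up to a given level,
the peaks still to come hardly exceed the limit superior,
whose expectation is at most 1.

\begin{proof}[Proof of Proposition~\ref{prop:main}]
  Put $S_n:=\inf_\theta S^\theta_n$ and $X:=\limsup_n S_n$.
  By \eqref{eq:Doob}, $\E^\theta X\le1$ for all $\theta$.
  For each $k=1,2,\dots$, the overshoot
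  \[
    D_{k,m}:=\Bigl(\bigl(k\wedge\sup_{n\ge m}S_n\bigr)-X\Bigr)^+
  \]
  lies in $[0,k]$ and tends to 0 as $m\to\infty$.
  By bounded convergence and the finiteness of $\Theta$,
  there are times $0<m_1<m_2<\cdots$ with
  $\E^\theta D_{k,m_k}\le\epsilon2^{-k}$ for all $\theta$.
  Let the cap $c_n$ start from 0 and rise to $k$ at time $m_k$, and put
  \[
    Y_n:=\max_{i\le n}\,(S_i\wedge c_i),
    \qquad
    Y:=\lim_{n\to\infty}Y_n.
  \]
  Then
  \[
    X\le Y\le X+\sum_{k=1}^\infty D_{k,m_k}.
  \]
  The first inequality holds because $c_i\to\infty$,
  and the second because $c_i=k\ge1$ implies $i\ge m_k$.
  Hence $\E^\theta Y\le1+\epsilon$.

  Since $Y_n$ is $\FFF_n$-measurable and $Y_n\le Y$,
  we can choose a version of $\E^\theta(Y\mid\FFF_n)$ that is at least $Y_n$ everywhere
  (take the maximum of $Y_n$ and any finite version).
  As $(1-\epsilon)\E^\theta Y\le1$, we have
  \begin{equation}\label{eq:bound}
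    \tilde S^\theta_n
    :=
    1+(1-\epsilon)\bigl(\E^\theta(Y\mid\FFF_n)-\E^\theta Y\bigr)
    \ge
    (1-\epsilon)Y_n.
  \end{equation}
  Thus $\tilde S^\theta$ is a natural test martingale under $P_\theta$,
  and \eqref{eq:main} follows from $Y_n\uparrow Y\ge X$.
\end{proof}

The saving comes from the lower bound in \eqref{eq:bound},
which is increasing in $n$, holds at every point, and is the same for all $\theta$.
We never have to find the limit of $\tilde S^\theta$,
or to ask which measure generated the data.
This is why L\'evy's theorem, the divergence of likelihood ratios,
and the mixture over pairs of measures all disappear.

\begin{remark}\label{rem:other}
  Vovk's almost sure statement also follows for filtrations that look ahead,
  i.e., when we only know that $\FFF'_n\subseteq\FFF_\infty:=\sigma(Z_1,Z_2,\dots)$.
  In this case $X\in L^1(\FFF_\infty,\mu)$ for $\mu:=\sum_\theta P_\theta$.
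  Functions of finitely many observations are dense in this space,
  so $X$ is the $\mu$-almost everywhere limit of a sequence of nonnegative such functions.
  Starting with zeros and repeating terms, we make the sequence adapted to $(\FFF_n)$,
  and we run the proof with it in place of $(S_n)$.

  For filtrations with information from outside $\FFF_\infty$ the statement can fail.
  Take a simple null and $S_n:=2\xi$ for $n\ge1$,
  where $\xi$ is a fair bit independent of $\FFF_\infty$.
  By independence, \eqref{eq:main} would force
  $\liminf_n\tilde S_n\ge2(1-\epsilon)$ almost surely,
  which contradicts Fatou's lemma for $\epsilon<1/2$.
  This is the reason for counting random numbers as observations.
\end{remark}

\section{Infinite null hypotheses}
\label{sec:infinite}

\citet[Sect.~8]{Vovk:2023} asks whether his assumptions,
in particular the finiteness of $\Theta$, can be relaxed.
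We will see that finiteness is unnecessary for the martingales that motivated the question,
but cannot be dropped in general.

\subsection{Pivotal and conformal testing}

\begin{proposition}\label{prop:conformal}
  Let $\Theta$ be arbitrary,
  and let $S$ be a test martingale in a reduced filtration under every $P_\theta$.
  If the distribution of the sequence $(S_n)$ does not depend on $\theta$,
  the conclusion of Proposition~\ref{prop:main} holds for $S^\theta:=S$.
\end{proposition}

Every pivotal or conformal test martingale satisfies this condition.
The former is a function of pivots, whose joint distribution is fixed by definition.
The latter is a function of conformal p-values,
which are independent and uniform on $[0,1]$ under every element of the null
\citep[Sect.~3.3]{Vovk:2023}.
In particular, the null may be the whole exchangeability model.

\begin{proof}[Proof of Proposition~\ref{prop:conformal}]
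  The proof of Proposition~\ref{prop:main} used finiteness
  only to make $S_n$ measurable and to choose $m_k$ for all $\theta$ at once.
  Here $S_n$ is $\FFF_n$-measurable by assumption,
  and $\E^\theta D_{k,m}$ does not depend on $\theta$.
\end{proof}

\subsection{A countable counterexample}

\begin{proposition}\label{prop:counter}
  There are a countable family $(P_\theta)$ of mutually singular measures
  and a process $S$, which is a test martingale under every $P_\theta$
  in the same reduced filtration, with the following property.
  For no $\epsilon\in(0,1)$ does a family of natural test martingales
  satisfy \eqref{eq:main}, with $S^\theta:=S$, almost surely under every $P_\theta$.
\end{proposition}

The example is a game of double or nothing.
The first observation settles all the rounds in advance,
and $\theta$ says when they are played.
Arbitrarily long delays are used in a similar way by \citet[Example~2.2]{Ruf/etal:2023}.

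\begin{proof}[Proof of Proposition~\ref{prop:counter}]
  Let $\Theta$ consist of the finite subsets of $\{2,3,\dots\}$,
  and let $\Omega:=\{0,1,\dots\}\times\Theta$, with all subsets measurable.
  At the point $(r,\theta)$ put $Z_1:=r$ and $Z_n:=\mathbf{1}_{\{n\in\theta\}}$ for $n\ge2$.
  The measure $P_\theta$ gives mass $2^{-r-1}$ to $(r,\theta)$ for $r=0,1,\dots$,
  so different $P_\theta$ are mutually singular.
  Put
  \[
    N_n:=\sum_{i=2}^n Z_i,
    \qquad
    S_n:=2^{N_n}\mathbf{1}_{\{Z_1\ge N_n\}},
    \qquad
    \FFF'_n:=\sigma(S_0,\dots,S_n),
  \]
  empty sums being 0.
  Under $P_\theta$ the process $S$ moves only at the times in $\theta$.
  At such a time, if still positive, it doubles or vanishes with equal conditional probabilities,
  because $P_\theta(Z_1\ge r+1\mid Z_1\ge r)=1/2$.
  So $S$ is a test martingale in $(\FFF'_n)$.

  Suppose that natural test martingales $\tilde S^\theta$ satisfy \eqref{eq:main}
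  almost surely under every $P_\theta$.
  Each point has positive mass under some $P_\theta$, so \eqref{eq:main} holds everywhere.
  We define sets $\theta_r$ of size $r$ recursively, starting from $\theta_0:=\emptyset$.
  At the point $(r,\theta_r)$ we have $S_n\to2^r$.
  Hence there is a time $n_r\ge1$, later than all elements of $\theta_r$, such that
  \[
    \inf_\theta\tilde S^\theta_{n_r}(r,\theta_r)\ge(1-\epsilon)2^{r-1}.
  \]
  Put $\theta_{r+1}:=\theta_r\cup\{n_r+1\}$.

  Now fix $R$ and take $\theta:=\theta_R$. For $r<R$,
  \[
    \tilde S^\theta_1(r,\theta)
    =
    \tilde S^\theta_{n_r}(r,\theta)
    =
    \tilde S^\theta_{n_r}(r,\theta_r)
    \ge
    (1-\epsilon)2^{r-1}.
  \]
  The first equality is the martingale property,
  since under $P_\theta$ the value of $Z_1$ determines the sample point.
  The second holds because the two points share their first $n_r$ observations.
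  Multiplying by $2^{-r-1}$ and summing over $r<R$ gives
  $1=\E^\theta\tilde S^\theta_1\ge(1-\epsilon)R/4$,
  which is false for large $R$.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

The construction suggests two questions.
\begin{itemize}
\item
  By \eqref{eq:bound}, the natural test is at least $(1-\epsilon)(S_n\wedge c_n)$
  at every time $n$, whether or not the null is true.
  The proof gives no rate of growth for $c_n$.
  How fast can the cap rise for the conformal test martingales used in practice?
\item
  Propositions~\ref{prop:main} and~\ref{prop:conformal} both rest on
  the convergence $\sup_\theta\E^\theta D_{k,m}\to0$ as $m\to\infty$, for each $k$.
  Which other useful families of test martingales have this property?
\end{itemize}

For finite nulls, and for pivotal and conformal testing in general,
a gambler who forgets nothing can secure in the limit almost all the evidence
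available to one who forgets.
What forgetting can still offer is getting that evidence sooner.

\end{document}
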